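# On the gap between multi-index assignment polytopes and their linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Appa, Magos and Mourtos proved that non-empty axial and planar assignment polytopes of sufficiently large order have the same dimension as their linear relaxations. Equivalently, the relaxation fits inside the integer polytope once it is shrunk about its centre by some positive factor. We show that this factor does not deteriorate with the order $n$. For fixed $k>s\ge1$ and $n\to\infty$, the $(k,s)$ assignment polytope contains its relaxation shrunk by the factor $1/\binom ks-o(1)$. For the axial polytopes we obtain $1/(k-1)-o(1)$, and this constant is best possible whenever $k-1$ is a prime power.

*AMS classification:* 90C10; 90C27; 90C57; 05B15

*Keywords:* Multi-index assignment; Polytope; Linear relaxation; Integrality gap; Orthogonal array

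## 1. Introduction

The $(k,s)$ assignment problem of order $n$ asks for a cheapest collection of $k$-tuples over $n$ symbols in which any $s$ coordinates show every combination of symbols exactly once. The problem is *axial* for $s=1$ and *planar* for $s=2$. Solutions of the planar problem are sets of $k-2$ mutually orthogonal Latin squares. Polyhedral methods approach the convex hull $P_I$ of the solutions through its linear relaxation $P$, so it is natural to ask how close the two polytopes are.

Previous work has compared their dimensions. Appa, Magos and Mourtos [3, Theorems 9 and 17] proved $\dim P_I=\dim P$ for $s=1$, $n\ge3$, and for $s=2$, $n\ge\max\{5,k\}$, provided that $P_I\ne\emptyset$. They expected the same of every non-empty assignment polytope. Bulutoglu [6] showed that equality can fail only if $n$ divides a certain binomial coefficient. Lee [14] determined the dimension for prime powers $n\ge k-1$ and found families in which equality does fail. The related question of which costs give all solutions the same value is studied in [8].

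These results are qualitative. Let $u$ be the point with all entries $n^{s-k}$, and for $P_I\neq\emptyset$ define
$$\rho_n^{(k,s)}=\max\{c\in[0,1]:\ (1-c)u+cP\subseteq P_I\}.$$
Equality of dimensions says exactly that $\rho_n^{(k,s)}>0$, and leaves open whether this number tends to zero as $n$ grows. We prove that, for all fixed $k>s\ge1$,
$$\liminf_{n\to\infty}\rho_n^{(k,s)}\ \ge\ \binom ks^{-1}. \tag{1}$$
For Latin squares the constant is $1/3$. For the axial polytopes we raise it to $1/(k-1)$, and a matching upper bound gives
$$\lim_{n\to\infty}\rho_n^{(k,1)}=\frac1{k-1}\qquad\text{if }k-1\text{ is a prime power}. \tag{2}$$

In terms of optimisation, let $z_I$, $z_{LP}$ and $\bar z$ be the integer minimum, the linear minimum and the average cost of a solution. Then $\rho_n^{(k,s)}$ is the largest $c$ such that
$$\bar z-z_I\ge c\,(\bar z-z_{LP})$$
for all real costs. It is thus an integrality ratio for the advantage over a random solution, a measure used for other problems in [10].

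The closest rounding results concern maximum-weight problems and measure weight from zero. Füredi, Kahn and Seymour [9] proved that matchings in $k$-partite hypergraphs have integrality ratio at most $k-1$; see also [7,17]. For the planar three-index problem, see [11]. Such bounds do not imply (1) or (2), because the tuples needed to complete a partial solution may cost more than the partial solution saves. Most of our work goes into controlling that completion.

Section 2 fixes notation and lists the results we quote. Section 3 reduces the problem to non-negative costs and gives an upper bound on $\rho_n^{(k,s)}$. Section 4 treats $s=1$, and Section 5 treats all $s\ge2$.

## 2. The $(k,s)$ assignment problem

### 2.1. Mathematical formulation

Throughout, $k>s\ge1$, $r=\binom ks$ and $[n]=\{1,\dots,n\}$. A *tuple* is an element of $[n]^k$. A *cell* is an $s$-subset of the coordinates together with a symbol for each of them. Each tuple contains $r$ cells, each cell lies in $n^{k-s}$ tuples, and two distinct cells lie in at most $n^{k-s-1}$ common tuples.

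A *partial assignment* is a set of tuples no two of which share a cell. It is an *assignment* if it covers every cell. Assignments on a *box* $B_1\times\dots\times B_k$ of order $m=|B_1|=\dots=|B_k|$ are defined in the same way. A *line in direction $i$* is a set of $n$ cells obtained by fixing symbols in $s-1$ coordinates other than $i$ and letting the symbol in coordinate $i$ vary.

For a vector $x$ and a set $F$ of tuples, write $x(F)=\sum_{f\in F}x_f$. The *load* of $x$ on a cell is its sum over the tuples containing that cell.

### 2.2. Assignment polytopes

Let $A$ be the incidence matrix of cells against tuples. Then
$$P=P_n^{(k,s)}=\{x\ge0:Ax=\mathbf 1\},$$
and $P_I=P_{n;I}^{(k,s)}$ is the convex hull of the incidence vectors of assignments.

**Remark 1.** Permuting the symbols separately in each coordinate preserves assignments and is transitive on tuples. Hence, if $P_I\neq\emptyset$, the average of all assignments is $u$, and $u$ lies in the relative interior of $P_I$. Since $P$ is bounded, $\rho_n^{(k,s)}>0$ if and only if $\dim P_I=\dim P$.

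### 2.3. Results used

**(R1)** (Beck and Fiala [5].) If a 0–1 matrix $A$ has at most $r$ ones per column and $z$ is a real vector, there is an integer vector $\mu$ with $\|\mu-z\|_\infty<1$ and $\|A(\mu-z)\|_\infty\le r$.

**(R2)** (McDiarmid [15].) If $Z$ is a function of independent variables, and changing the $i$th variable changes $Z$ by at most $c_i$, then $\Pr(|Z-\mathbb EZ|\ge\lambda)\le2\exp(-2\lambda^2/\sum c_i^2)$.

**(R3)** (Local lemma; see [16].) Consider finitely many events, each of probability at most $1/8$. Suppose that each is mutually independent of all the others, except for a set of events whose probabilities sum to at most $1/4$. Then with positive probability none occurs.

**(R4)** (Pippenger and Spencer [18].) Fix $r$ and let $\Delta\to\infty$. An $r$-uniform hypergraph with all degrees $(1+o(1))\Delta$ and all codegrees $o(\Delta)$ can be partitioned into $(1+o(1))\Delta$ matchings.

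**(R5)** (Keevash [13, Theorem 1.7].) Given $k>s\ge2$ and $0<\gamma<1$, there are $h_0$ and $\eta_0>0$ such that the following holds for large $n$. Let $L$ be the set of cells left uncovered by a partial assignment. Suppose that for any $j\le h_0$ distinct lines in a common direction $i$, the number of symbols $a$ for which all $j$ cells with $i$th entry $a$ belong to $L$ is within $\eta_0n$ of $\gamma^jn$. Then the partial assignment extends to an assignment.

Statement (R5) is the case of Keevash's theorem in which $H$ is the complete $s$-graph on $k$ vertices. The hypothesis gives his typicality condition. His balance condition is automatic. Indeed, a subtuple on $j\le s$ coordinates that lies in $t$ tuples of the partial assignment lies in exactly $n^{s-j}-t$ cells of $L$ on each $s$-set containing those coordinates.

## 3. The $(k,s)$ assignment polytope

**Lemma 2.** Let $0\le c\le1$. Suppose that for every $w\ge0$ with $\min_{x\in P}wx=0$ there is an assignment $Y$ with $w(Y)\le(1-c)wu$. Then $P_I\ne\emptyset$ and $\rho_n^{(k,s)}\ge c$.

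**Proof.** Taking $w=0$ shows that $P_I\neq\emptyset$. For arbitrary $w$, let $\pi$ be an optimal dual solution of $\min_Pwx$. The vector $w-\pi A$ is non-negative, has minimum zero on $P$, and differs from $w$ by a constant on $P$. Applying the hypothesis to it gives
$$\min_{P_I}wx\le(1-c)wu+c\min_Pwx .$$
Hence no hyperplane separates a point of $(1-c)u+cP$ from $P_I$. □

**Lemma 3.** Let $w\ge0$ and $x\in P$ satisfy $wx=0$, and let $D$ be a positive integer. There is an integer vector $\mu\ge0$, supported within the support of $x$, with all loads in $[D-r,D+r]$. Every tuple in its support has cost zero.

**Proof.** Apply (R1) to $z=Dx$. □

We next bound $\rho_n^{(k,s)}$ from above. The example is the usual finite-plane example for hypergraph matchings (cf. [7,9]), extended to a point of $P$.

**Proposition 4.** If $q\le k-s$ is a prime power, then $\limsup_{n\to\infty}\rho_n^{(k,s)}\le1/q$.

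**Proof.** The affine plane of order $q$ gives $q^2$ words of length $q+1$ over $[q]$. Any two agree in exactly one position, and each symbol occurs $q$ times in each position. Prefix every word with $s-1$ ones, and fill the remaining $k-s-q$ coordinates with a symbol private to that word. Any two of the resulting tuples share a cell, so their set $F$ satisfies $y(F)\le1$ for all $y\in P_I$. No cell lies in more than $q$ of them.

Fix $0<\varepsilon<1$, and let $x^0$ equal $(1-\varepsilon)/q$ on $F$ and zero elsewhere. Its loads $\ell(\varphi)$ are at most $1-\varepsilon$, and only $O(1)$ of them are non-zero. Put
$$t_f=n^{s-k}\prod_{\varphi\subset f}(1-\ell(\varphi))\ \ge\ \varepsilon^rn^{s-k}.$$
The load of $t$ on $\varphi$ is $(1-\ell(\varphi))(1-O(1/n))$. Hence all loads of $z=x^0+t-u$ are $O(1/n)$.

Let $J$ be the $n\times n$ all-ones matrix. For a set $T$ of coordinates, let $\Pi_T$ be the tensor product with factor $I-J/n$ in the coordinates of $T$ and $J/n$ in the others. These operators sum to the identity, and $A\Pi_T=0$ for $|T|>s$. Thus $z'=\sum_{|T|\le s}\Pi_Tz$ satisfies $Az'=Az$.

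If $|T|\le s$, we may compute $\Pi_Tz$ by first averaging over the coordinates outside an $s$-set containing $T$. The averages are $n^{s-k}$ times loads of $z$, so $\|z'\|_\infty=O(n^{s-k-1})$. For large $n$, the vector $x=x^0+t-z'$ therefore belongs to $P$ and satisfies $x(F)\ge(1-\varepsilon)q$. It follows that $\rho_n^{(k,s)}(1-\varepsilon)q\le1$. □

## 4. The axial assignment polytopes

Here $s=1$, so there are $kn$ cells and each tuple contains $k$ of them. For $k=2$ we have $P_I=P$ by Birkhoff's theorem, so assume $k\ge3$. The first lemma lets us complete a partial assignment almost uniformly while avoiding certain pairs of cells.

**Lemma 5.** Consider an axial problem of order $n'$ in which some pairs of cells are *linked*, each cell being linked to at most $b$ others. Call a tuple *admissible* if it contains no linked pair. If $n''=n'-k-k^2b>0$, there is an assignment of admissible tuples. A uniformly random such assignment contains any given tuple with probability at most $(n'')^{1-k}$.

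**Proof.** Take an assignment and one of its tuples $e_0$. Choose distinct further tuples $e_1,\dots,e_{k-1}$ of the assignment, in turn, so that no link joins two different $e_j$. There are at least $n''$ choices at each step. Replace these $k$ tuples by $e'_0,\dots,e'_{k-1}$, where $e'_a$ takes coordinate $i$ from $e_{(a+i)\bmod k}$. The new tuples are admissible. Applying this operation repeatedly to inadmissible tuples proves existence.

Given $e_0$ and the new assignment, the cells of $e_0$ identify every $e'_a$, and hence every $e_j$. So each admissible assignment containing $e_0$ yields at least $(n'')^{k-1}$ admissible assignments, and none is obtained twice. □

Fix a small $\varepsilon>0$, a cost $w\ge0$, and a vertex $x$ of $P$ with $wx=0$. Apply Lemma 3 with $D=\lceil k/\varepsilon\rceil$. Let $E$ be the support of $\mu$ and put $\xi=\mu/(D+k)$. All loads of $\xi$ lie in $[1-2\varepsilon,1]$.

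Let $\Gamma$ be the graph on $E$ that joins tuples sharing a cell, and put $d=k(D+k)$. A ball of radius $R$ in $\Gamma$ contains at most $d^R$ tuples. Fix a proper colouring of $\Gamma$ with $d$ colours.

For $F\subseteq E$, let $V(F)$ be the set of cells it covers. The columns of $A$ indexed by $F$ are linearly independent because $x$ is a vertex. Their non-zero rows are dependent, since the rows of any one coordinate sum to the all-ones vector. Hence
$$|F|<|V(F)|\qquad(\emptyset\ne F\subseteq E). \tag{3}$$
In particular, $|E|<kn$, and some cell of $V(F)$ has degree less than $k$ in $F$.

Let $\partial F$ be the set of tuples of $F$ that contain such a cell. *Peel* $F$ by setting $F^0=F$ and $F^{t+1}=F^t\setminus\partial F^t$. This process ends with the empty set, and $F\subseteq G$ implies $F^t\subseteq G^t$. The ordering obtained by peeling is due to Chan and Lau [7]. We need to know that a bounded number of rounds does nearly all the work.

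**Lemma 6.** Let $Z$ contain each tuple of $E$ independently with probability $\varepsilon$, and let $F=E\setminus Z$. For every $\sigma>0$ there is $t_*=t_*(k,\varepsilon,\sigma)$ with $\mathbb E|F^{t_*}|\le\sigma n$.

**Proof.** Choose $h$ with $k(1-\varepsilon)^h\le\sigma/2$, and then an integer $T$ with $k^3d^{h+1}/T\le\sigma/2$. Some $t<T$ satisfies $|\partial E^t|\le kn/T$.

Call a cell of $V(E^t)$ *irregular* if its degree in $E^t$ is not $k$. At most $k|\partial E^t|$ cells of $V(E^t)$ have degree below $k$. By (3), at most $k-1$ times as many have degree above $k$. So there are at most $k^3n/T$ irregular cells. Consequently, at most $\sigma n/2$ tuples lie within distance $h$, in $\Gamma[E^t]$, of a tuple containing one.

Let $e$ be any other tuple of $E^t$. By (3), its component contains an irregular cell, so its ball of radius $h$ contains at least $h$ tuples. With probability at least $1-(1-\varepsilon)^h$, this ball meets $Z$.

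In that case take a path $e_0,\dots,e_i=e$ in the ball with $e_0\in Z$ and $i\le h$. Consecutive tuples share a cell of degree $k$ in $E^t$. Since $F^t\subseteq E^t\setminus Z$, induction gives $e_j\notin F^{t+j}$ for each $j$. Thus $t_*=T+h$ suffices. □

**Theorem 7.** For every $k\ge2$,
$$\liminf_{n\to\infty}\rho_n^{(k,1)}\ge\frac1{k-1}.$$
If $k-1$ is a prime power, the limit exists and equals $1/(k-1)$.

**Proof.** The second claim follows from the first and Proposition 4. For the first, keep the notation above, with $k\ge3$, and put $c=1/(k-1)$.

*Step 1: discarding a band of rounds.* We use a shifting argument in the manner of Baker [4]. Let $J=\lceil1/\varepsilon\rceil$. By Lemma 6 there are integers $0=t_0<t_1<\dots<t_J$, independent of $n$ and $w$, such that
$$kd^{R_j}\,\mathbb E|F^{t_{j+1}}|\le\varepsilon^2n,\qquad\text{where }R_j=d^2t_j. \tag{4}$$
Choose $j$ uniformly from $\{0,\dots,J-1\}$ and put $E'=F\setminus(F^{t_j}\setminus F^{t_{j+1}})$. Each tuple of $E$ is missing from $E'$ with probability at most $2\varepsilon$. Call $F^{t_{j+1}}$ the *core*. In Steps 2 and 3 we condition on $(Z,j)$.

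*Step 2: a partial assignment of cost zero.* Order $E'$ by the round in which a tuple is peeled from $F$, then by decreasing $\xi$, and then by colour. Let $e\in E'\cap\partial F^t$, and let $v$ be a cell of $e$ with degree less than $k$ in $F^t$. There are at most $k-2$ later tuples through $v$. They all lie in $\partial F^t$, so each has weight at most $\xi_e$. Each other cell of $e$ carries at most $1-\xi_e$ of further weight. Hence
$$\xi_e+\xi(\text{later neighbours of }e)\le(k-1)\xi_e+(k-1)(1-\xi_e)=k-1. \tag{5}$$

Process the tuples from last to first, as in iterated packing [17]. If no neighbour of $e$ has been accepted, accept $e$ according to an independent coin. Choose the bias of the coin so that $e$ is accepted with overall probability $c\xi_e$. This is possible because, by induction and (5), $e$ is unblocked with probability at least $c\xi_e$.

The accepted tuples form a partial assignment $M$ of cost zero. Let $\pi_v$ be the conditional probability that it covers the cell $v$. Then $\pi_v\le c$, and averaging over $(Z,j)$ gives
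$$\mathbb E\pi_v\ge c(1-2\varepsilon)^2\ge c-4\varepsilon. \tag{6}$$

*Step 3: independence.* The acceptance of $e$ depends only on coins along paths from $e$ that increase in the order. Outside the core there are at most $d^2t_j=R_j$ combinations of round, weight and colour. Such a path therefore has at most $R_j$ tuples outside the core, and once it enters the core it stays there.

Call a cell *exceptional* if it lies in a tuple within distance $R_j$ of the core. Whether $v$ is covered depends only on the coins within distance $R_j$ of the tuples through $v$ and, if $v$ is exceptional, on the coins of the core.

Link two cells if both are exceptional, or if they lie in tuples at distance at most $2R_j$ in $\Gamma$. Pairwise unlinked cells depend on disjoint sets of coins, so they are covered independently.

*Step 4: completion.* By (4) and Markov's inequality, with probability at least $1-\varepsilon$ there are at most $\varepsilon n$ exceptional cells. For large $n$, each cell is then linked to at most $b=2\varepsilon n$ others.

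Given such a pair $(Z,j)$, the number $n'=n-|M|$ of uncovered cells in the first coordinate has mean at least $(1-c)n$ and variance at most $3\varepsilon n^2$. Put $\eta=\varepsilon^{1/3}$. By Chebyshev's inequality, the event $\mathcal G$ that there are at most $\varepsilon n$ exceptional cells and $n'\ge(1-c-\eta)n$ has probability at least $1-4\eta$.

On $\mathcal G$, complete $M$ to an assignment $Y$ by applying Lemma 5 to the uncovered cells. For small $\varepsilon$ and large $n$ we have $n''\ge(1-c-2\eta)n$.

Given $(Z,j)$, all cells of an admissible tuple $f$ are uncovered with probability
$$\prod_{v\subset f}(1-\pi_v)\le(1-c)^k+\sum_{v\subset f}(c-\pi_v).$$
Inadmissible tuples are never used in the completion. By (6),
$$\mathbb E[w(Y);\mathcal G]\le\frac{(1-c)^k+4k\varepsilon}{(1-c-2\eta)^{k-1}}\;wu .$$
Some outcome in $\mathcal G$ therefore has cost at most $(1-c+O(\eta))wu$, where the implied constant depends only on $k$. The required lower bound on $n$ does not depend on $w$. Lemma 2 and $\varepsilon\to0$ finish the proof. □

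## 5. The planar and higher assignment polytopes

Now let $s\ge2$. The existence theorem (R5) gives no control over the cost of a completion. We therefore apply it only to a sparse set of cells, and afterwards exchange every tuple it supplies for randomly chosen ones. The use of an algebraic template that supports such exchanges comes from Keevash [12].

### 5.1. An algebraic assignment

Let $q$ be the least prime with $q\ge k$, and put $m=q^{k-s}$. For large $n$, let $W$ be a vector space over $\mathbb F_q$ with $n/q<|W|\le n$. Define
$$C=\{(g(1),\dots,g(k)):g\text{ a polynomial of degree}<s\text{ with coefficients in }W\}.$$
By interpolation, $C$ is an assignment on $W^k$. We call its members *codewords*.

Call $e\in W^k$ *generic* if its entries are linearly independent. For generic $e$, let $\bar e$ be the codeword agreeing with $e$ in the first $s$ coordinates, and let $U(e)$ be the span of the entries of $e-\bar e$. Put
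$$B(e)=\bar e+U(e)^k .$$

**Lemma 8.** Let $e$ and $e'$ be generic.

(a) $B(e)$ is a box of order $m$ containing $e$, and $C\cap B(e)$ is an assignment on it. No codeword agrees with $e$ in more than $s$ coordinates.

(b) Each codeword lies in $B(f)$ for at most $m^s|W|^{k-s}$ generic tuples $f$.

(c) If the spans of the entries of $e$ and of $e'$ meet in dimension less than $s$, then $B(e)\cap B(e')=\emptyset$.

**Proof.** (a) The last $k-s$ entries of $e-\bar e$ are independent, so $|U(e)|=m$. The set $C\cap U(e)^k$ is the same construction over $U(e)$, and $C\cap B(e)$ is its translate by $\bar e$. Any $s+1$ entries of a codeword are linearly dependent, which gives the last claim.

(b) There are at most $|W|^{k-s}$ choices for $f-\bar f$, and this vector determines $U(f)$. The codeword $\bar f$ differs from the given one by a member of $C\cap U(f)^k$, which leaves $m^s$ choices.

(c) Write $\bar e=\Lambda_0e$, where $\Lambda_0$ is the $k\times k$ interpolation matrix over $\mathbb F_q$. Every tuple of $B(e)$ has the form $\Lambda e$ with $\Lambda=\Lambda_0+\Lambda'(I-\Lambda_0)$ for some matrix $\Lambda'$. Such a $\Lambda$ fixes the $s$-dimensional space of scalar codewords in $\mathbb F_q^k$, so its rank is at least $s$. As $e$ is generic, the entries of $\Lambda e$ span at least $s$ dimensions inside the span of the entries of $e$. The same holds for $e'$, and (c) follows. □

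Put $\mathbf o=(1,\dots,1)\in[m]^k$. By (a) and relabelling of symbols, we can fix two assignments $Q^+,Q^-$ on $[m]^k$ such that $\mathbf o\in Q^+$ and no tuple of $Q^-$ agrees with $\mathbf o$ in more than $s$ coordinates.

### 5.2. The lower bound

**Theorem 9.** For fixed $k>s\ge2$,
$$\liminf_{n\to\infty}\rho_n^{(k,s)}\ge\binom ks^{-1}.$$

**Proof.** Fix $0<\varepsilon<1$, and let $w\ge0$ and $x\in P$ satisfy $wx=0$. Put $\vartheta=(k+1)q^k$. Choose $p>0$ with $\vartheta mp\le\varepsilon/(4r)$, and put $\delta=p^{rm^{2s}}$. Then choose $0<\gamma\le\varepsilon/(4r)$ with $\gamma/\delta$ sufficiently small in terms of $k$ and $\varepsilon$. Set
$$\beta=\vartheta p+\gamma\le\frac{\varepsilon}{2r},\qquad c=\frac{1-\varepsilon}{r},\qquad c'=c(1-\beta)^r,\qquad N=\lceil\log^2n\rceil .$$
Constants in $O(\cdot)$ depend only on $k$. All $o(\cdot)$ estimates are uniform in $w$ and $x$. "With high probability" means with probability $1-o(1)$.

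*Step 1: templates.* Cover $[n]$ by $q$ sets of size $|W|$. Their products give $q^k$ boxes that cover all tuples. On each box place $k+1$ *templates*. A template $\tau$ identifies the sides of its box with $W$ by independent uniformly random bijections. It thus has its own codewords, generic tuples and boxes $B_\tau(e)$. There are $\vartheta$ templates in all.

A tuple in the box of $\tau$ fails to be generic for $\tau$ with probability $O(1/n)$. Since $n^k\cdot O(n^{-k-1})=o(1)$, with high probability every tuple $f$ is generic for some template $\tau(f)$. Condition on such bijections until Step 7.

Give each cell an independent random *type*. The type is $\tau$ with probability $p$ for each template $\tau$, *reserved* with probability $\gamma$, and *plain* otherwise. A codeword of $\tau$ is *active* if all its cells have type $\tau$. The active codewords form a partial assignment $T$.

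*Step 2: options.* An *option* for a tuple $f$ is an identification of $[m]^k$ with a box inside the box of $\tau(f)$. We require that it sends $\mathbf o$ to $f$ and that its $km$ symbols are linearly independent in $W$. Among all choices of the $k(m-1)$ new symbols, a proportion $1-O(1/n)$ are options.

Let $Q_f^\pm$ be the images of $Q^\pm$. Suppose that a tuple of $[m]^k$ agrees with $\mathbf o$ exactly on the coordinate set $J$. Under a uniformly random option for $f$, its image satisfies
$$\Pr(\text{image}=h)=\begin{cases}O(n^{|J|-k})&\text{if }h_J=f_J,\\0&\text{otherwise.}\end{cases} \tag{7}$$
Here $|J|\le s-1$ for the tuples of $Q^+\setminus\{\mathbf o\}$, and $|J|\le s$ for those of $Q^-$.

The option *uses* the codewords of $\tau(f)$ in the boxes $B_{\tau(f)}(e)$, for $e\in Q_f^+\setminus\{f\}$. There are at most $m^{2s}$ of these codewords. The boxes are pairwise disjoint by Lemma 8(c). Call the option *valid* if every codeword it uses is active. This has probability at least $\delta$.

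By (7) and Lemma 8(b), any one codeword is used by a proportion $O(1/n)$ of the options for $f$. A cell lies in at most one codeword of $\tau(f)$. So the type of one cell affects a proportion $O(1/n)$ of the options, and these proportions sum to $O(1)$ over all cells. By (R2) and a union bound, with high probability
$$\text{for every }f,\text{ a proportion at least }\delta/2\text{ of its options are valid.} \tag{8}$$

*Step 3: tuples of cost zero.* Apply Lemma 3 with $D=N$, and take $\mu_e$ copies of each tuple $e$. A copy shares a cell with at most $r(N+r)$ copies, itself included.

Give the copies independent uniform priorities; compare the random-clock rule in [2]. A copy precedes all others that it meets with probability at least $1/(r(N+r))$. In that event, select it according to an independent coin, biased to make its overall probability of selection $c/(N+r)$.

Let $M$ consist of the selected copies whose cells are all plain. Then $M\cup T$ is a partial assignment and $w(M)=0$. Each cell is covered by $M$ with probability between $c'-o(1)$ and $c'$.

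*Step 4: covering most other cells.* Call a cell *available* if it is neither reserved nor covered by $M\cup T$. Call a tuple *free* if all its cells are available. A cell is unavailable with probability at most $c+\beta\le1/2$. Hence, for every tuple $f$,
$$\Pr(f\text{ free})\ge1-r(c+\beta)\ge\varepsilon/2 .$$

Let $u_\tau$ equal $|W|^{s-k}$ on the box of $\tau$ and zero elsewhere, and define
$$t=(1-c'-\gamma)u-p^r\sum_\tau u_\tau . \tag{9}$$
As $u_\tau\le mu$, the choice of $p$ gives $0\le t\le u$. A cell $\varphi$ is covered by $T$ with probability $p^r$ times the number of templates whose box contains it. Being reserved, being covered by $M$ and being covered by $T$ are mutually exclusive. Therefore
$$\sum_{f\supset\varphi}t_f=\Pr(\varphi\text{ available})+o(1). \tag{10}$$

Following the splitting device of Alon and Yuster [1], give each cell an independent uniform *label* in $[N]$. Form a hypergraph $\mathcal H$ on the available cells as follows. If $f$ is free and all its cells have the same label, include it according to an independent coin with probability
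$$\frac{\varepsilon}{2}\cdot\frac{t_fn^{k-s}}{\Pr(f\text{ free})}\ \le1 .$$
The denominator compensates for all correlations among the cells of $f$. Indeed,
$$\Pr(f\in\mathcal H)=\Delta t_f,\qquad\text{where }\Delta=\tfrac\varepsilon2n^{k-s}N^{1-r}. \tag{11}$$

We claim that, with high probability, all degrees of $\mathcal H$ are $(1+o(1))\Delta$. Fix a cell $\varphi$ and its label. Let $Z_\varphi$ count the tuples $f\supset\varphi$ that meet all the conditions for inclusion, except possibly the availability of $\varphi$. If $\varphi$ is available, $Z_\varphi$ is its degree.

The availability of a cell depends on $n^{o(1)}$ types, priorities and coins, and each of these variables affects $n^{o(1)}$ cells. So, for all but $n^{k-s-1+o(1)}$ tuples $f\supset\varphi$, the availability of the other cells of $f$ is independent of that of $\varphi$. Each such tuple is counted with probability $\Delta t_f/\Pr(\varphi\text{ available})$. By (10), $\mathbb EZ_\varphi=(1+o(1))\Delta$.

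Each variable other than the label of $\varphi$ affects at most $n^{k-s-1+o(1)}$ terms of $Z_\varphi$, and these numbers of terms sum to at most $n^{k-s+o(1)}$. By (R2), a deviation of $\Delta/\log n$ has probability at most $\exp(-n^{1-o(1)})$. A union bound proves the claim.

The codegrees of $\mathcal H$ are at most $n^{k-s-1}=o(\Delta)$. By (R4), its tuples can be properly coloured with $\chi=(1+o(1))\Delta$ colours, where we may take $\chi\ge\Delta$. For each label, independently choose a uniformly random colour. Let $M'$ consist of the tuples whose colour is the one chosen for their label. If an earlier high-probability event has failed, put $M'=\emptyset$ instead. Then $M\cup T\cup M'$ is a partial assignment, and (11) gives
$$\Pr(f\in M')\le t_f. \tag{12}$$

Given the colouring, $M'$ misses each available cell with probability $o(1)$. By (R2), with high probability every line has at most $2n/N$ cells of each label. The number of available cells that $M'$ misses on a line is then a sum of $N$ independent variables in $[0,2n/N]$, with mean $o(n)$. By (R2) again, a deviation of $n/\log^{1/4}n$ has probability at most $2\exp(-\frac12\log^{3/2}n)$. Hence, with high probability, $M'$ misses only $o(n)$ available cells on every line.

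*Step 5: a first completion.* Let $L$ be the set of cells not covered by $M\cup T\cup M'$. It consists of the reserved cells and $o(n)$ further cells on each line. Cells are reserved independently with probability $\gamma$. By (R2), with high probability $L$ satisfies the hypothesis of (R5) and has at most $2\gamma n$ cells on every line.

Let $\mathcal G$ be the intersection of all the high-probability events so far. For every cell $\varphi$ and large $n$,
$$\Pr(\varphi\in L,\ \mathcal G)\le2\gamma. \tag{13}$$
On $\mathcal G$, (R5) supplies a set $X$ of tuples such that $Y_0=M\cup T\cup M'\cup X$ is an assignment. For every tuple $h$ and coordinate set $J$ with $|J|\le s-1$, the bound on lines gives
$$|\{f\in X:f_J=h_J\}|\le2\gamma n^{s-|J|}. \tag{14}$$

*Step 6: exchanging the tuples of $X$.* Suppose that each $f\in X$ is given a valid option and that no two of these options use a common codeword. We modify $Y_0$ in two stages.

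First, for every $f\in X$ and $e\in Q_f^+\setminus\{f\}$, replace the codewords in $B_{\tau(f)}(e)$ by an assignment on that box containing $e$. The sets removed are disjoint subsets of $T$, and each replacement covers the same cells as the set it replaces. The result is thus an assignment containing the pairwise disjoint sets $Q_f^+$. Second, replace each $Q_f^+$ by $Q_f^-$.

Define the *price* of an option for $f$ as
$$w(Q_f^-)+\sum_{e\in Q_f^+\setminus\{f\}}w\bigl(B_{\tau(f)}(e)\bigr).$$
The final assignment $Y$ costs at most $w(T)+w(M')$ plus the sum of the prices.

To find suitable options, first give each $f\in X$ a uniformly random valid option. Let $\nu^+(h)$ be the expected number of $f\in X$ with $h\in Q_f^+\setminus\{f\}$, and $\nu^-(h)$ the expected number with $h\in Q_f^-$. Let $\lambda(h)$ be the number of cells of $h$ in $L$. Each cell of $L$ lies in exactly one tuple of $X$, so (7), (8) and (14) give
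$$\nu^+(h)=O(\gamma/\delta)\,n^{s-k},\qquad \nu^-(h)=O(1/\delta)\,(\gamma+\lambda(h))\,n^{s-k}. \tag{15}$$
By Lemma 8(b), the expected number of options using any given active codeword is $O(\gamma/\delta)$.

For each $f$, now discard the valid options whose price exceeds twice the mean price for $f$. At least half remain. Choose uniformly among them, independently for different $f$, so that the probability of each option at most doubles.

For each pair of options that belong to different tuples and use a common codeword, consider the event that both are chosen. The events involving a given $f$ have total probability $O(\gamma/\delta)$, which is at most $1/8$ by the choice of $\gamma$. By (R3), some choice avoids all these events.

Let $\kappa(h)$ count the pairs $(\tau,e)$ with $e$ generic for $\tau$ and $h\in B_\tau(e)$. The total price of this choice is at most twice the sum of the mean prices. By (15), it is therefore at most
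$$O(1/\delta)\,n^{s-k}\sum_hw_h\bigl(\gamma+\lambda(h)+\gamma\kappa(h)\bigr). \tag{16}$$

*Step 7: the expected cost.* We now average over the bijections of Step 1 as well. A template has at most $|W|^k$ generic tuples, and each associated box contains $m^k$ tuples. By symmetry, $\mathbb E\kappa(h)\le\vartheta m^k$. By (13), $\mathbb E[\lambda(h);\mathcal G]\le2r\gamma$. So the expectation of (16), restricted to $\mathcal G$, is $O(\gamma/\delta)\,wu$.

Symmetry also gives $\mathbb Ew(T)=p^r\sum_\tau wu_\tau$. Combining this with (9) and (12), we obtain
$$\mathbb E[w(Y);\mathcal G]\le\bigl(1-c'+O(\gamma/\delta)\bigr)\,wu .$$
We have $\Pr(\mathcal G)=1-o(1)$ and $c'\ge(1-\varepsilon)(1-\varepsilon/2)/r$. With $\gamma/\delta$ small enough and $n$ large, some assignment therefore costs at most $(1-1/r+2\varepsilon)wu$. Lemma 2 and $\varepsilon\to0$ complete the proof. □

Theorems 7 and 9 together establish (1). Finitely many smaller orders can be included at the expense of the constant.

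**Corollary 10.** For all $k>s\ge1$ there is $c(k,s)>0$ such that
$$(1-c(k,s))\,u+c(k,s)\,P_n^{(k,s)}\subseteq P_{n;I}^{(k,s)}$$
for every $n$ for which $P_{n;I}^{(k,s)}$ is non-empty and has the dimension of $P_n^{(k,s)}$. In particular, this holds throughout the ranges of Theorems 9 and 17 of [3].

**Proof.** Use (1) for large $n$ and Remark 1 for the remaining orders. □

## 6. Concluding remarks

The dimension theorems of [3] exclude equations that are valid for $P_I$ but not for $P$. The present results bound the strength of every valid inequality. For fixed $k>s\ge1$, if $ax\le a_0$ holds on $P_I$, then
$$\max_{x\in P}ax-au\le\Bigl(\tbinom ks+o(1)\Bigr)(a_0-au)\qquad(n\to\infty),$$
uniformly over all such inequalities. In the axial case the factor is $k-1+o(1)$.

The explicit constants are asymptotic. Some restriction on $n$ is necessary, since $\rho_n^{(k,s)}=0$ in the exceptional families of [14]. For $s\ge2$, our threshold on $n$ depends on Keevash's theorem and is very large, and we do not claim that the constant in (1) is sharp. Proposition 4 shows that the constant must tend to zero as $k-s$ grows. Its exact value remains open for $s\ge2$, even for Latin squares.
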